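\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\ru}{r_{\mathrm{user}}}
\newcommand{\ri}{r_{\mathrm{item}}}
\newcommand{\Fr}{\mathrm{F}}

\begin{document}
\title{The predictive power of quantum models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $d$-dimensional quantum model describes each of $U$ users by a state and each of $I$ items by a measurement. Stark showed that such models can be exponentially smaller than probabilistic models, and that they can fit sparse data while predicting nothing. We determine, up to logarithms, how much data they need when ratings are observed at uniformly random positions. \emph{Firstly}, for $2\le d\le\min\{U,I\}$, the optimal excess mean absolute error from $m$ ratings is $\sqrt{(U\ln d+Id)/m}$, up to a logarithmic factor, once $m\ge U\ln d+Id$. This is also the rate for probabilistic models of dimension $d$. Our learner is not computationally efficient. \emph{Secondly}, we consider the sparse limit, where $d$ and the average numbers $k$ and $N$ of ratings per user and per item are fixed and $U,I\to\infty$. There the training error of \emph{every} quantum model, however it was found, is within $\mathcal O(\sqrt{d/N}+\ln d/\sqrt k)$ of its test error. Hence, if $k$ is at least a large multiple of $\ln^2N$, overfitting sets in at dimension $\Theta(N)$ for quantum and probabilistic models alike. \emph{Thirdly}, in the same limit and for an arbitrary bounded model with finitely many user representations, we bound the complexity of fitting users and items together by the complexities of fitting each side alone. The loss is doubly logarithmic in the number of representations, and it cannot be replaced by a constant.
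\end{abstract}

\section{Introduction}

Stark~\cite{stark} proposed to predict the rating of item $i$ by user $u$ as $\tr(\rho_uE_i)$, where $\rho_u$ is a quantum state and $E_i$ belongs to a quantum measurement. Diagonal matrices give back a class of probabilistic models. The proposal has two theoretical attractions. Quantum models retain much of the \emph{interpretability} of probabilistic models, and on some datasets they need an exponentially smaller \emph{dimension}.

The third attraction, \emph{predictive power}, is supported in~\cite{stark} by experiments. The theory given there even contains a warning: sparse data can always be fitted in low dimension by a quantum model that says nothing about the missing ratings. So when does a good fit mean something? And is the greater expressiveness of quantum models paid for with more data?

If all measurements are known, then about $\ln d$ ratings suffice to learn a user~\cite{aaronson}. If all states are known, then about $d$ ratings suffice to learn an item~\cite{chy}. In recommendation neither side is known. Each side has about $d^2$ parameters per user or item, and these could be tuned to each other so as to store the noise in the data. We show that, for uniformly sampled ratings, this costs at most logarithmic factors.

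\begin{itemize}
\item For all sizes with $2\le d\le\min\{U,I\}$ and any fixed small excess error, $\Theta(U\ln d+Id)$ ratings are necessary and sufficient to compete with the best $d$-dimensional quantum model. The same number is needed for probabilistic models (section~\ref{s:rate}). The upper bounds available from earlier work are larger by a factor of order $d/\ln d$ when $U\approx Id$.
\item In the sparse limit no special learner is needed. With $\mathcal O(\ln^2d)$ ratings per user and $\mathcal O(d)$ ratings per item, all quantum models generalize at once. With $d^{1+\eta}$ ratings per item, for fixed $\eta>0$ and large $d$, the optimal number $\mathcal O(\ln d)$ per user suffices (section~\ref{s:sparse}).
\item In that limit, and with at least a large multiple of $\ln^2N$ ratings per user, quantum models fit random ratings in a dimension at most a constant factor below that of probabilistic models (section~\ref{s:sparse}).
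\item The argument behind the sparse limit applies to any bounded rule for combining a user representation from a finite set with an item representation (section~\ref{s:general}).
\end{itemize}

Sections~\ref{s:notation} to~\ref{s:related} fix the setting and review earlier work. Sections~\ref{s:rate} to~\ref{s:general} present the results, and section~\ref{s:conclusion} lists what remains open. All proofs are in the appendix.

\section{Notation}\label{s:notation}

We write $[n]=\{1,\dots,n\}$. Users are $u\in[U]$ and items are $i\in[I]$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_1$. A \emph{state} is a positive semidefinite $d\times d$ matrix of trace one. An \emph{effect} is a Hermitian $d\times d$ matrix $E$ with $0\preceq E\preceq\mathbb I$. We use $H$, $\MI$, $\KL$ and $S$ for Shannon entropy, mutual information, relative entropy and von Neumann entropy, all in nats. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

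\section{Preliminaries}

\subsection{Models and errors}

Let $\cQ_d$ be the set of $U\times I$ matrices $M_{ui}=\tr(\rho_uE_i)$ with states $\rho_u$ and effects $E_i$. These are the \emph{quantum models}. For a measurement with several outcomes, the expected rating, rescaled to $[0,1]$, has this form too. Requiring all $\rho_u$ and $E_i$ to be diagonal gives the set $\cP_d\subseteq\cQ_d$ of \emph{normalized nonnegative models} (NNMs).

The data $\Gamma$ consist of $m$ independent triples $(u_j,i_j,R_j)$. The position $(u_j,i_j)$ is uniform on $[U]\times[I]$. Given the position, the rating $R_j\in[0,1]$ has an arbitrary unknown distribution. In particular, the ratings need not come from any model. We fix a loss $\ell:[0,1]^2\to[0,1]$ that is $1$-Lipschitz in its first argument. The main example is the mean absolute error (MAE), $\ell(t,R)=|t-R|$. The test and training errors are
\[
\err(M)=\EE\,\ell(M_{ui},R),\qquad \err_\Gamma(M)=\frac1m\sum_j\ell(M_{u_ji_j},R_j).
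\]
In the \emph{sparse limit} we fix integers $k,N\ge4$, set $U=m/k$ and $I=m/N$, and let $m\to\infty$ through multiples of $kN$. The dimension $d$ stays fixed. The distribution of the ratings may depend on $m$.

\subsection{Standard tools}

For a set $\mathcal M$ of matrices and independent uniform signs $s_j$, the \emph{Rademacher complexity} is
\[
\Rad(\mathcal M)=\EE\sup_{M\in\mathcal M}\frac1m\sum_js_jM_{u_ji_j}.
\]
We use the following known facts.
\begin{enumerate}
\item[(F1)] By symmetrization and contraction~\cite{lt}, $\EE\sup_{M\in\cQ_d}|\err(M)-\err_\Gamma(M)|\le4\Rad(\cQ_d)+m^{-1/2}$.
\item[(F2)] If $F_1,\dots,F_n$ are Hermitian with $\|F_t\|\le1$, and the $\xi_t$ are independent uniform signs or standard Gaussians, then $\EE\lambda_{\max}(\sum_t\xi_tF_t)\le\sqrt{2n\ln d}$~\cite{tropp}. For states, $\EE\|\sum_{t\le n}s_t\rho_t\|_1\le\sqrt{dn}$, because $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_\Fr$.
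\item[(F3)] A subset of the unit ball of an $n$-dimensional real normed space contains a $\delta$-net of size at most $(1+2/\delta)^n$. By Sudakov's inequality~\cite{lt}, a set $K\subseteq\mathbb R^n$ contains a Euclidean $\delta$-net of size at most $\exp(Cw^2/\delta^2)$, where $w=\EE\sup_{x\in K}\langle\xi,x\rangle$ and $\xi$ is standard Gaussian.
\item[(F4)] Pinsker's inequality reads $\KL(p\|q)\ge\frac12\|p-q\|_1^2$. Its quantum version~\cite{watrous} implies that $S$ is $1$-strongly concave in trace norm:
\[
S(\lambda\rho+(1-\lambda)\sigma)\ge\lambda S(\rho)+(1-\lambda)S(\sigma)+\tfrac12\lambda(1-\lambda)\|\rho-\sigma\|_1^2.
\]
\end{enumerate}

\section{Related work}\label{s:related}

{\bf Data mining.} A quantum model has rank at most $d^2$. Counting parameters as in~\cite{saj} therefore shows that about $d^2(U+I)$ ratings suffice. Its max-norm is at most $\sqrt d$, so the bound of Srebro and Shraibman~\cite{ss} improves this to $\mathcal O(d(U+I))$. That is already optimal for $U\le I$, but it charges $d$ ratings for every user. On the probabilistic side, rates with a logarithmic cost per user are familiar from clustering and structured matrix completion~\cite{glmz,kltz}. Our lower bound is of that standard kind.

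{\bf Quantum theory.} Aaronson~\cite{aaronson} treated an unknown state with known measurements. Cheng, Hsieh and Yeh~\cite{chy} treated an unknown measurement with known states. Combining the former with a net over all $I$ effects gives about $U\ln d+Id^2$ ratings. To our knowledge,
\[
\min\{d(U+I),\ U\ln d+Id^2\}
\]
was the best available upper bound when both sides are unknown. The overfitting construction of~\cite{stark} relies on the compression theorem of Stark and Harrow~\cite{sh}. Its exponential dimension gap relies on the separation in one-way communication of~\cite{gkkrw}. That separation also shows why one cannot simply replace a state by a short classical message and count messages.

{\bf Random graphs.} Our analysis of the sparse limit starts from an entropy inequality for labelings of random regular graphs. Lemma~\ref{l:star} is a signed bipartite version of an inequality of Backhausz and Szegedy~\cite[Theorem~4]{bs}, including their idea of passing the labels through noise. The new step is an iteration that feeds this inequality back into a learning algorithm, so that the information in the labels shrinks geometrically.

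{\bf Other borrowed ideas.} We use the stability of strongly convex learning rules~\cite{be}, and a correction term modeled on the Onsager term of Thouless, Anderson and Palmer~\cite{tap}. Theorem~\ref{t:rate} uses online algorithms to build nets, as in~\cite{zhang}, and robust mean estimates along a chain of nets, as in~\cite{bm}.

\section{The number of ratings needed}\label{s:rate}

\begin{theorem}\label{t:rate}
Let $2\le d\le\min\{U,I\}$, let $m\ge1$, and set
\[
\varepsilon=\sqrt{\frac{U\ln d+Id}{m}}.
\]
\begin{itemize}
\item[(a)] There is a learner with output $\widehat M\in\cQ_d$ such that, for every distribution of the ratings,
\[
\EE\err(\widehat M)\le\min_{M\in\cQ_d}\err(M)+C\varepsilon\ln(2+1/\varepsilon).
\]
\item[(b)] For the MAE and every learner with output $\widehat M\in[0,1]^{U\times I}$, there is a distribution of the ratings such that
\[
\EE\err(\widehat M)\ge\min_{M\in\cP_d}\err(M)+c\min\{1,\varepsilon\}.
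\]
\end{itemize}
\end{theorem}

Since $\cP_d\subseteq\cQ_d$, both parts apply to both classes of competitors. Thus quantum models and NNMs of equal dimension need the same amount of data, although an NNM may need an exponentially larger dimension to express a given quantum model.

The proof is in appendix~\ref{a:rate}. It shows that $\cQ_d$ has metric entropy $\mathcal O((U\ln d+Id)/\delta^2)$ at root-mean-square accuracy $\delta$. The learner searches through a net, and it is not the minimizer of the training error. A model can be close to the net on average and still be far from it at the few observed positions. Theorem~\ref{t:rate} therefore says nothing yet about the fits computed in practice.

\section{Every fit to sparse data}\label{s:sparse}

Define the largest gap between test and training error by
\[
\Delta=\EE\sup_{M\in\cQ_d}|\err(M)-\err_\Gamma(M)|.
\]
Changing one rating changes the supremum by at most $1/m$, so the supremum is concentrated around $\Delta$.

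\begin{theorem}\label{t:sparse}
Let $d\ge2$. In the sparse limit, with $k$ ratings per user and $N$ ratings per item on average,
\begin{equation}\label{e:main}
\limsup\Delta\le C\Bigl(\sqrt{\frac dN}+\frac{\ln d}{\sqrt k}\Bigr).
\end{equation}
Moreover, for every $\eta\in(0,1]$,
\begin{equation}\label{e:main2}
\limsup\Delta\le\frac C\eta\Bigl(\sqrt{\frac{d^{1+\eta}}N}+\sqrt{\frac{\ln d}k}\Bigr).
\end{equation}
\end{theorem}

The theorem covers the output of any algorithm, including the alternating optimization of~\cite{stark}. A minimizer of the training error has expected excess error at most $2\Delta$. So Theorem~\ref{t:rate}(b) shows that, for the MAE and suitable ratings,
\[
\Delta\ge c\min\bigl\{1,\sqrt{d/N}+\sqrt{\ln d/k}\bigr\}.
\]
Hence the item term in~\eqref{e:main} and the user term in~\eqref{e:main2} have the optimal order. We prove Theorem~\ref{t:sparse} in appendix~\ref{a:sparse}.

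The idea is as follows. Suppose that some model correlates well with pure noise, and pick a random item together with the states of its raters. In a large random graph, a rater's state can share with the other raters and the noise only a fraction $2/k$ of the information that it carries. Now relearn each state from $k/4$ simulated items. The new state carries at most half as much information as the old one, and it fits the noise almost as well. After $\mathcal O(\ln d)$ rounds the states carry a constant amount of information, which is too little to fit noise. The main difficulty is to keep the items from paying $\sqrt{d/N}$ in every round. A free energy with a suitable correction term makes them pay only once.

As a consequence we locate the onset of overfitting.

\begin{corollary}\label{c:noise}
Let the ratings be independent fair coins in $\{0,1\}$, let the loss be the MAE, and let $d\ge2$. In the sparse limit,
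\begin{align*}
\liminf\EE\min_{M\in\cQ_d}\err_\Gamma(M)&\ge\frac12-C\Bigl(\sqrt{\frac dN}+\frac{\ln d}{\sqrt k}\Bigr),\\
\limsup\EE\min_{M\in\cP_d}\err_\Gamma(M)&\le\frac N{2d}.
\end{align*}
In particular, if $k\ge C\ln^2N$, then the least dimension whose limiting expected training error is at most $1/4$ is $\Theta(N)$, both for quantum models and for NNMs.
\end{corollary}

So the datasets that exhibit the dimension gap of~\cite{stark} are exceptional. In this regime, a quantum fit in dimension much smaller than $N$ is evidence of structure in the data.

\section{General user and item representations}\label{s:general}

Let $\cX$ be a finite set of user representations, let $\cY$ be a compact set of item representations, and let $f:\cX\times\cY\to[-1,1]$ be continuous. Let $\Rad_f$ be the Rademacher complexity of the set of all matrices $M_{ui}=f(x_u,y_i)$. The complexities of fitting a single user to known items, and a single item to known users, are
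\begin{align*}
\ru(n)&=\sup_{y_1,\dots,y_n}\EE\max_{x}\frac1n\sum_{t\le n}s_tf(x,y_t),\\
\ri(n)&=\sup_{x_1,\dots,x_n}\EE\max_{y}\frac1n\sum_{t\le n}s_tf(x_t,y).
\end{align*}

\begin{theorem}\label{t:general}
Let $|\cX|\ge3$, let $1\le\kappa<k/2$ be an integer, and set
\[
L=\Bigl\lceil\frac{\ln\ln|\cX|}{\ln(k/2\kappa)}\Bigr\rceil.
\]
In the sparse limit,
\[
\limsup\Rad_f\le2L\,\ru(\kappa)+2(L+1)\,\ri(\lfloor N/2\rfloor)+\frac3{\sqrt k}+\frac1{\sqrt N}.
\]
The same statement holds with users and items exchanged.
\end{theorem}

For $\kappa=\lfloor k/4\rfloor$, and users described by $b\ge2$ bits, the factor $L$ is $\mathcal O(\ln b)$. No linear structure is assumed, so $f$ could be a fixed neural network. The factor $L$ reflects something real: users and items can together store data that neither side can store alone.

\begin{proposition}\label{p:needed}
For every $k=N\ge4$ there are a finite set $\cX=\cY$ with $\ln\ln|\cX|\le k$ and a function $f$ such that
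\[
\ru(n),\ \ri(n)\le\sqrt{\frac{2\ln(kn+1)}n}\quad\text{for all }n,\qquad\text{but}\qquad\liminf\Rad_f\ge1-\frac4{\sqrt k}.
\]
\end{proposition}

Both statements are proved in appendix~\ref{a:general}.

\section{Conclusion}\label{s:conclusion}

For uniformly sampled ratings, the predictive power of quantum models is governed by their dimension and not by their number of parameters. Up to logarithms they need as much data as probabilistic models of the same dimension. In the sparse limit this holds for every fit, and for moderately active users the two classes begin to overfit at the same dimension up to a constant factor.

The results have limits. Theorem~\ref{t:rate} holds at finite sizes, but its learner is inefficient. Theorem~\ref{t:sparse} holds for every learner, but it is asymptotic. Its proof uses nets of exponential size, and we do not know whether it remains true when $U$ and $I$ are polynomial in $d$. We also do not know whether $\ln d$ in~\eqref{e:main} can be replaced by $\sqrt{\ln d}$. Finally, we have not treated the selection bias found in real rating data.

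\appendix

\section{Proof of Theorem~\ref{t:rate}}\label{a:rate}

Set $V=U\ln d+Id$. We measure the distance between $U\times I$ matrices by the root mean square of the differences of their entries.

\begin{lemma}\label{l:net}
If $2\le d\le I$ and $0<\delta\le1$, then $\cQ_d$ contains a $5\delta$-net of size at most $\exp(CV/\delta^2)$.
\end{lemma}

\begin{proof}
Take a $1/4$-net of at most $9^{2d}$ unit vectors $\phi\in\mathbb C^d$, and let $\mathcal K$ consist of the matrices $\pm2\phi\phi^*$. Every Hermitian $A$ satisfies $\|A\|\le2\max_\phi|\phi^*A\phi|$. By duality, the convex hull of $\mathcal K$ contains all states.

\emph{Items.} Fix a model $(\rho_u,E_i)$ and put $T=\lceil d/\delta^2\rceil$. Draw independent pairs $(u_t,K_t)$ for $t\in[T]$, with $u_t$ uniform, $K_t\in\mathcal K$ and $\EE[K_t\mid u_t]=\rho_{u_t}$. All items use these same pairs. For item $i$, start from $F_{i1}=0$ and set
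\[
e_{it}=\tr\bigl(\rho_{u_t}(F_{it}-E_i)\bigr),\qquad F_{i,t+1}=\Pi\bigl(F_{it}-\tfrac14g_{it}K_t\bigr).
\]
Here $\Pi$ is the Frobenius projection onto the set of effects, and $g_{it}$ is an unbiased rounding of $e_{it}$ to a neighboring multiple of $\delta$, made with fresh randomness. Then
\[
\EE\,g_{it}\tr\bigl(K_t(F_{it}-E_i)\bigr)=\EE e_{it}^2,\qquad \EE g_{it}^2\le\EE e_{it}^2+\delta^2.
\]
Since $\Pi$ is a contraction and $\|K_t\|_\Fr=2$,
\[
\EE\|F_{i,t+1}-E_i\|_\Fr^2\le\EE\|F_{it}-E_i\|_\Fr^2-\tfrac14\EE e_{it}^2+\tfrac14\delta^2.
\]
Summing over $t$ and using $\|E_i\|_\Fr^2\le d$ gives $\sum_t\EE e_{it}^2\le4d+T\delta^2\le5T\delta^2$.

Let $F_i=\frac1T\sum_{t\le T}F_{it}$. Because $u_t$ is independent of $F_{it}$, convexity shows that the model $(\rho_u,F_i)$ has expected squared distance at most $5\delta^2$ from $(\rho_u,E_i)$. Also $\EE\sum_{i,t}(g_{it}/\delta)^2\le6IT$. Hence, for some outcome, the squared distance is at most $10\delta^2$ and the sum is at most $12IT$.

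The effects $F_i$ are determined by the $K_t$ and the integers $g_{it}/\delta$. The number of vectors in $\mathbb Z^n$ of squared length at most $12n$ is at most $e^{12n}(\sum_{z\in\mathbb Z}e^{-z^2})^n\le e^{13n}$. So $(F_i)_i$ lies in a list, independent of the model, whose size has logarithm at most $CTd+13IT\le CId/\delta^2$. Here we used $d\le I$.

\emph{Users.} Fix $(F_i)_i$ from the list. By (F2) and (F3), the set of vectors $I^{-1/2}(\tr\rho F_i)_i$, with $\rho$ ranging over all states, contains a $\delta$-net of size $\exp(C\ln d/\delta^2)$. Replace each $\rho_u$ by a state from this net. The total distance is at most $(\sqrt{10}+1)\delta\le5\delta$, and the number of resulting models is at most $\exp(CV/\delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}(a)]
Put $J=\lceil\log_2(2+1/\varepsilon)\rceil$. For $0\le j\le J$ choose a $2^{-j}$-net $\cN_j\subseteq\cQ_d$ with $\ln(2|\cN_j|)\le h_j:=CV4^j$. We can take $\cN_0$ to be a single model $M_0$. For $j\ge1$, give each $M\in\cN_j$ a parent $M'\in\cN_{j-1}$ within distance $2^{1-j}$. The random variable
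\[
g_M=\ell(M_{ui},R)-\ell(M'_{ui},R)
\]
has mean $\err(M)-\err(M')$ and second moment at most $v_j=4^{1-j}$.

Clip $g_M$ to $[-\tau,\tau]$, obtaining $\tilde g_M$, and let $\hat g_M$ be the sample mean of $\tilde g_M$. Clipping changes the mean by at most $v_j/\tau$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get
\[
\EE\exp\bigl(\pm(\tilde g_M-\EE\tilde g_M)/\tau\bigr)\le\exp(v_j/\tau^2).
\]
Bounding a maximum of exponentials by their sum, and choosing $\tau=\sqrt{mv_j/h_j}$, gives
\[
\EE\max_{M\in\cN_j}|\hat g_M-\EE g_M|\le\frac{\tau h_j}m+\frac{2v_j}\tau\le C\varepsilon.
\]
For $M\in\cN_J$, add up these estimates along the chain of parents. This estimates $\err(M)-\err(M_0)$, with expected maximal error at most $CJ\varepsilon$. The learner outputs a model with the smallest estimate. Its expected excess error is at most $2^{-J}+2CJ\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}(b)]
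We use Assouad's method with one of two partitions of $[U]\times[I]$ into $v$ cells.

In the first, split the users into $d$ nearly equal groups. A cell is a group together with an item, so $v=Id$. In the second, split the items into $\lfloor\log_2d\rfloor$ nearly equal groups. A cell is a user together with a group, so $v=U\lfloor\log_2d\rfloor$. In both cases, a $0/1$ matrix that is constant on cells has at most $d$ distinct rows and therefore lies in $\cP_d$. Each cell has probability at most $2/v$. Choose the partition with the larger $v$, so that $v\ge V/3$.

Pick such a matrix $M^*$ uniformly at random. Let a rating equal $M^*_{ui}$ with probability $(1+\theta)/2$, and $1-M^*_{ui}$ otherwise, where $\theta=\min\{1/2,\sqrt{v/(12m)}\}$. Then $\err(\widehat M)-\err(M^*)$ is $\theta$ times the average of $|\widehat M_{ui}-M^*_{ui}|$.

Flipping one cell changes the law of the data by relative entropy at most
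\[
\frac{2m}v\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{6m\theta^2}v\le\frac12,
\]
and hence by total variation at most $1/2$. So $\EE|\widehat M_{ui}-M^*_{ui}|\ge1/4$ for every entry. The expected excess error is at least $\theta/4$ on average over $M^*$, and hence for some $M^*$.
\end{proof}

\section{The raters of a random item}\label{a:star}

We work in the setting of section~\ref{s:general}. A \emph{star} is an exchangeable random sequence $(x_t,s_t)_{t\in[N]}$ in $\cX\times\{\pm1\}$. A \emph{description} of the star is a sequence $(a_t)$ obtained by passing each $x_t$ independently through the same channel with a finite output alphabet. Its \emph{rate} is $\MI(x_1;a_1)$. We put
\[
n=\lfloor N/2\rfloor+1,\qquad z_t=(a_t,s_t),\qquad w=(s_1,z_2,\dots,z_n).
\]

\begin{lemma}\label{l:star}
There is a star such that, in the sparse limit,
\begin{equation}\label{e:star}
\limsup\Rad_f\le\EE\max_y\frac1N\sum_{t\le N}s_tf(x_t,y)+\frac1{\sqrt k}+\frac1{\sqrt N},
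\end{equation}
and such that every description of rate $B$ satisfies
\begin{itemize}
\item[(i)] $\MI(a_1;w)\le2B/k$;
\item[(ii)] $\EE\,s_1\varphi(a_1,z_2,\dots,z_n)\le2\sqrt{B/k}$ for every function $\varphi$ with values in $[-1,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: balancing.} Change as few entries of $(u_j)_{j\le m}$ as possible so that every user occurs exactly $k$ times, choosing uniformly among the ways to do so. The result is exchangeable, so it is uniform among all such sequences. The expected number of changes is at most $U\sqrt k/2$, because each user's count has mean $k$ and variance at most $k$. Balance the items independently in the same way. Each change affects the objective by at most $2/m$, so $\Rad_f$ changes by at most $1/\sqrt k+1/\sqrt N$.

In the resulting \emph{balanced model}, every item has $N$ slots. The $m$ slots are filled by a uniformly random sequence containing each user $k$ times, and they carry independent uniform signs.

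\emph{Step 2: counting labelings.} A labeling $a\in[\alpha]^U$ gives each item an $N$-tuple of pairs (label, sign). Let $Q(a)$ be the empirical distribution of these $I$ tuples. For any distribution $Q$ of such tuples, let $q$ be its label marginal averaged over the $N$ slots. Let $\upsilon$ be the uniform law on signs, and put
\[
D(Q)=\KL\bigl(Q\,\big\|\,(q\times\upsilon)^{\otimes N}\bigr)=NH(q)+N\ln2-H(Q).
\]
This is a continuous function of $Q$.

If $Q(a)=Q$, then $a$ has empirical distribution $q$, by balance. There are at most $e^{UH(q)}$ such $a$. For each of them, the labels in the slots are distributed as $m$ independent samples from $q$ conditioned on having empirical distribution $q$. The conditioning event has probability at least $(m+1)^{-\alpha}$. The method of types~\cite{ct} therefore gives
\[
\mathbb P[Q(a)=Q]\le(m+1)^\alpha e^{-ID(Q)}.
\]
For fixed $\alpha$ there are only polynomially many possible $Q$. By Markov's inequality, with probability $1-o(1)$,
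\begin{equation}\label{e:count}
\#\{a:Q(a)=Q\}\le\exp\bigl(UH(q)-ID(Q)+\sqrt m\bigr)\quad\text{for all }Q.
\end{equation}
The expected number of items with a repeated user is bounded. By diagonalization, there are events $\Omega_m$ of probability $1-o(1)$ on which only $o(m)$ items have a repeated user, and on which~\eqref{e:count} holds for every fixed $\alpha$ once $m$ is large.

\emph{Step 3: the star.} The objective is bounded. So for each large $m$ some outcome in $\Omega_m$ has optimal value at least the expected optimal value minus $o(1)$. Fix this outcome and an optimal $x\in\cX^U$. Pass to a subsequence that realizes the $\limsup$ and along which $Q(x)$ converges to some $P$. Our star has the law $P$, with the slots permuted uniformly at random. Each item is optimized separately once $x$ is fixed, so~\eqref{e:star} holds.

\emph{Step 4: adding noise.} Fix a channel $W$ and draw the labels $a_u\sim W(\cdot\mid x_u)$ independently. Let $P^W$ be the image of $P$ under independent uses of $W$ in the slots. Each $a_u$ affects at most $k$ items, and few items have repeated users. Hence $Q(a)\to P^W$ in probability. By the law of large numbers, also
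\[
\prod_uW(a_u\mid x_u)=\exp\bigl(-UH(a_1\mid x_1)+o(U)\bigr)
\]
with probability $1-o(1)$, where the conditional entropy refers to the star.

It follows that at least $\exp(UH(a_1\mid x_1)-o(U))$ labelings have $Q(a)=P^W+o(1)$. As there are polynomially many values of $Q$, one of them is shared by that many labelings, up to a change of the $o(U)$ term. Comparing with~\eqref{e:count} and using $U/I=N/k$ gives
\[
D(P^W)\le\frac Nk\bigl(H(a_1)-H(a_1\mid x_1)\bigr)=\frac{NB}k.
\]
By convexity of relative entropy, the same bound holds after the random permutation of the slots.

\emph{Step 5: one rater against the others.} Let $p$ be the law of $a_1$. The chain rule now gives $\sum_{t\le N}D_t\le NB/k$, where
\[
D_t=\KL\bigl(P_{z_1\dots z_t}\,\big\|\,P_{z_1\dots z_{t-1}}\times p\times\upsilon\bigr).
\]
Discarding $z_1$ and using exchangeability shows that $D_{t+1}\ge D_t$. Since $N-n+1\ge N/2$, we get $D_n\le2B/k$.

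Exchange the roles of $z_1$ and $z_n$. The law of $(a_1,w)$ is then within relative entropy $2B/k$ of a law under which $a_1$, $s_1$ and $(z_2,\dots,z_n)$ are independent and $s_1$ is uniform. Mutual information is the least relative entropy to a product law, which gives (i). Pinsker's inequality gives (ii).
\end{proof}

\paragraph{Relearning.} Fix a description of rate $B$ and an integer $\kappa$. Given $a_1$, draw $w^1,\dots,w^\kappa$ independently from the conditional law of $w$ given $a_1$, using fresh randomness. Let $a'_1$ be any fixed function of these samples. Apply the same channel independently to every $a_t$. Then $(a'_t)$ is again a description, and it has three properties that we will use.
\begin{itemize}
\item The triples $(a_t,a'_t,s_t)$ are exchangeable.
\item Given $a_1$, the variables $w,w^1,\dots,w^\kappa$ are independent and identically distributed.
\item By data processing, conditional independence and Lemma~\ref{l:star}(i), the new rate satisfies
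\begin{equation}\label{e:shrink}
\MI(x_1;a'_1)\le\MI(a_1;w^1,\dots,w^\kappa)\le\kappa\,\MI(a_1;w)\le\frac{2\kappa}k\,B.
\end{equation}
\end{itemize}

\section{Proofs of Theorem~\ref{t:general} and Proposition~\ref{p:needed}}\label{a:general}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Take the star of Lemma~\ref{l:star} and put $h=\lfloor N/2\rfloor$. For a description with values in $\cX$, define
\[
V(a)=\EE\max_y\frac1h\sum_{t=2}^{h+1}s_tf(a_t,y),\qquad v(a)=\EE\,s_1f(a_1,\hat y).
\]
Here $\hat y$ is a maximizer in the definition of $V(a)$, chosen as a function of $z_2,\dots,z_n$. By exchangeability and convexity, the expectation in~\eqref{e:star} is at most $V(x)$.

Let $T$ be a set of $h$ slots that contains $1$ and is disjoint from $\{2,\dots,h+1\}$. Then $v(a)=\EE\frac1h\sum_{t\in T}s_tf(a_t,\hat y)$. Pair the slots of $T$ with those of $\{2,\dots,h+1\}$ and swap each pair with probability $1/2$. This preserves the law of the star. So the expected maximum over $y$ of the difference between the two block averages is at most $2\ri(h)$, and
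\begin{equation}\label{e:item}
v(a)\ge V(a)-2\ri(h).
\end{equation}

Now relearn. Each sample $w^l$ determines a pair $(s^l,\hat y^l)$. Let $a'_1$ maximize $\frac1\kappa\sum_ls^lf(x,\hat y^l)$ over $x\in\cX$. Condition on $a_1$. The empirical value of $a'_1$ is at least that of $a_1$. By symmetrization, its expectation exceeds the expected value of $a'_1$ on the fresh sample $w$ by at most $2\ru(\kappa)$. Hence
\[
\EE\,s_1f(a'_1,\hat y)\ge v(a)-2\ru(\kappa).
\]
The left side equals $\EE\frac1h\sum_{t\in T}s_tf(a'_t,\hat y)$, which is at most $V(a')$. With~\eqref{e:item} we obtain
\[
V(a')\ge V(a)-2\ri(h)-2\ru(\kappa).
\]

Start from $a=x$, whose rate is at most $\ln|\cX|$, and relearn $L$ times. By~\eqref{e:shrink} the final description has rate at most $1$. By Lemma~\ref{l:star}(ii) and~\eqref{e:item}, its value $V$ is at most $2/\sqrt k+2\ri(h)$. Inserting this in~\eqref{e:star} proves the bound. The sampling model is symmetric in users and items, which gives the last claim.
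\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:needed}]
Define sets of \emph{histories} by letting $\mathcal H_0$ be a single point and $\mathcal H_j=\mathcal H_{j-1}\times\mathcal H_{j-1}\times\{\pm1\}$. Put $\cX=\cY=\mathcal H_k$, which has $2^{2^k-1}$ elements. For $x\in\mathcal H_k$ let $x^{(k)}=x$, and let $x^{(j-1)}$ be the first component of $x^{(j)}$. We say that $x$ and $y$ \emph{match at time $j$ with sign $s$} if
\[
x^{(j)}=(x^{(j-1)},y^{(j-1)},s),\qquad y^{(j)}=(y^{(j-1)},x^{(j-1)},s).
\]
Let $f(x,y)$ be the sign of the latest match, and $0$ if there is none. This function is symmetric.

Fix $y_1,\dots,y_n$. If $x$ matches any of them, let $j$ be the latest time at which it does, say with $y_t$. Then $y_t$ and $j$ determine $x^{(j)}$, and hence all the matches of $x$. So the vector $(f(x,y_t))_t$ takes at most $kn+1$ values as $x$ varies. The maximal inequality for sign sums, which is the diagonal case of (F2), gives the bound on $\ru$ and $\ri$.

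In the balanced model the positions form a $k$-regular bipartite multigraph. By K\"onig's theorem it is a union of $k$ perfect matchings, which we choose without looking at the signs. At time $j$, let both ends of each edge of the $j$th matching record their own history, their partner's history and the sign of the edge. Each such edge then matches at time $j$ with the correct sign.

Suppose that an edge $(u,i)$ of the $j$th matching is not repeated, and that it also matches at a time $j'>j$. Then $i$ has the same first $j'-1$ signs as a different item, namely the partner of $u$ at time $j'$. This has probability $2^{1-j'}$. Summing over $j'>j$ and averaging over $j$, the expected fraction of wrong signs is at most $2/k+o(1)$. Undoing the balancing gives $\liminf\Rad_f\ge1-4/k-2/\sqrt k\ge1-4/\sqrt k$.
\end{proof}

\section{Proofs of Theorem~\ref{t:sparse} and Corollary~\ref{c:noise}}\label{a:sparse}

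By (F1), it suffices to bound $\limsup\Rad(\cQ_d)$.

\begin{proof}[Proof of~\eqref{e:main}]
\emph{Step 1: finitely many states.} Let $\cX$ be a $\frac1{2d}$-net of the states in trace norm, with $|\cX|\le(5d)^{d^2}$. A traceless Hermitian $G$ satisfies $\|G\|\le d\,\lambda_{\max}(G)$, so $\max_{x\in\cX}\tr(xG)\ge\lambda_{\max}(G)/2$. By duality, $\tau=(\rho+\mathbb I/d)/2$ lies in the convex hull of $\cX$ for every state $\rho$.

Let $\cY$ be the set of effects and let $f(x,y)=\tr(xy)$. We have $\tr(\rho E)=2\tr(\tau E)-\tr(E)/d$, and the last term does not depend on the user. Hence
\begin{equation}\label{e:discrete}
\Rad(\cQ_d)\le2\Rad_f+1/\sqrt N.
\end{equation}
Take the star of Lemma~\ref{l:star}. For a description $(\sigma_t)$ whose values are states, put
\[
A(\sigma)=\frac1n\sum_{t\le n}s_t\sigma_t.
\]
By exchangeability and convexity, the expectation in~\eqref{e:star} is at most $\EE\|A(x)\|_1$. It remains to bound this quantity.

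\emph{Step 2: a free energy.} Fix $\beta,\gamma>0$ and put $\theta=\gamma/n$. On Hermitian matrices define
\[
\Phi(A)=\max_{Y=Y^*,\ \|Y\|\le1}\Bigl(\tr(AY)-\frac{\|Y\|_\Fr^2}{2\gamma}\Bigr).
\]
This function is convex, $\Phi(0)=0$, and $\Phi(A)\ge\|A\|_1-d/(2\gamma)$. Its gradient is the Frobenius projection of $\gamma A$ onto the operator norm ball. So $\|\nabla\Phi\|\le1$, and $\nabla\Phi$ is $\gamma$-Lipschitz in Frobenius norm. Define
\[
\psi(\tau)=\frac{S(\tau)}\beta-\theta\|\tau\|_\Fr^2,\qquad \mathcal F(\sigma)=\EE\,\Phi(A(\sigma))+\EE\,\psi(\sigma_1).
\]
Since $S\ge0$ and $\|x_1\|_\Fr\le1$,
\begin{equation}\label{e:start}
\mathcal F(x)\ge\EE\|A(x)\|_1-\frac d{2\gamma}-\theta.
\end{equation}

For $w=(s_1,z_2,\dots,z_n)$, put
\[
Z=\frac1n\sum_{t=2}^ns_t\sigma_t,\qquad g_w(\tau)=n\,\Phi(Z+s_1\tau/n).
\]
Then $\nabla g_w(\tau)=s_1\nabla\Phi(Z+s_1\tau/n)$. Thus $g_w$ is $1$-Lipschitz in trace norm, its gradient is $\theta$-Lipschitz in Frobenius norm, and $g_w-\frac\theta2\|\cdot\|_\Fr^2$ is concave. Note that $\nabla g_w(\sigma_1)=s_1\nabla\Phi(A(\sigma))$.

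\emph{Step 3: relearning costs little free energy.} Let $\kappa=\lfloor k/4\rfloor$ and $\hat g=\frac1\kappa\sum_lg_{w^l}$. Let $\sigma'_1$ maximize $\hat g+\psi$ over all states. There are finitely many possible samples, so this is a relearning step. By~\eqref{e:shrink} it at least halves the rate. We claim that
\begin{equation}\label{e:step}
\mathcal F(\sigma')\ge\mathcal F(\sigma)-2\beta/\kappa.
\end{equation}

Firstly, $\hat g+\psi+\frac\theta2\|\cdot\|_\Fr^2$ is concave. The optimality of $\sigma'_1$ therefore gives
\begin{equation}\label{e:a}
\hat g(\sigma'_1)+\psi(\sigma'_1)\ge\hat g(\sigma_1)+\psi(\sigma_1)+\frac\theta2\|\sigma'_1-\sigma_1\|_\Fr^2.
\end{equation}

Secondly, by (F4), $\hat g+\psi$ is $(1/\beta)$-strongly concave in trace norm. Replacing one sample $w^l$ by $w$ changes this objective by a $(2/\kappa)$-Lipschitz function. Suppose that the maximizer moves by $\delta$ in trace norm. Adding the two optimality inequalities gives $\delta^2/\beta\le2\delta/\kappa$, so $\delta\le2\beta/\kappa$. Given $a_1=\sigma_1$, the variables $w,w^1,\dots,w^\kappa$ are independent and identically distributed. Exchanging $w$ with each $w^l$ in turn, we obtain
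\begin{equation}\label{e:b}
\EE g_w(\sigma'_1)\ge\EE\hat g(\sigma'_1)-\frac{2\beta}\kappa,\qquad \EE g_w(\sigma_1)=\EE\hat g(\sigma_1).
\end{equation}

Thirdly, the convexity of $\Phi$, exchangeability and the smoothness of $g_w$ give, in this order,
\begin{align}
\EE\Phi(A(\sigma'))-\EE\Phi(A(\sigma))
&\ge\EE\tr\bigl[\nabla\Phi(A(\sigma))\,(A(\sigma')-A(\sigma))\bigr]\notag\\
&=\EE\tr\bigl[\nabla g_w(\sigma_1)(\sigma'_1-\sigma_1)\bigr]\notag\\
&\ge\EE\Bigl[g_w(\sigma'_1)-g_w(\sigma_1)-\frac\theta2\|\sigma'_1-\sigma_1\|_\Fr^2\Bigr].\label{e:c}
\end{align}
Insert~\eqref{e:b} into~\eqref{e:c} and then use~\eqref{e:a}. The two quadratic terms cancel, which proves~\eqref{e:step}.

\emph{Step 4: low rate forces low free energy.} Suppose that $\sigma$ has rate at most $1$. Convexity and $\Phi(0)=0$ give $\Phi(A)\le\tr(A\nabla\Phi(A))$. By exchangeability and smoothness,
\[
\EE\Phi(A(\sigma))\le\EE\tr\bigl[\nabla g_w(\sigma_1)\sigma_1\bigr]\le\EE\,s_1\tr\bigl[\nabla\Phi(Z)\sigma_1\bigr]+\theta\,\EE\|\sigma_1\|_\Fr^2.
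\]
The first term on the right is at most $2/\sqrt k$ by Lemma~\ref{l:star}(ii). The second cancels against the quadratic term of $\psi$. Since $S\le\ln d$,
\begin{equation}\label{e:end}
\mathcal F(\sigma)\le\frac2{\sqrt k}+\frac{\ln d}\beta.
\end{equation}

\emph{Step 5: conclusion.} The description $\sigma=x$ has rate at most $d^2\ln(5d)$. After
\[
L=\lceil\log_2(d^2\ln(5d))\rceil\le C\ln d
\]
relearning steps the rate is at most $1$. Combining~\eqref{e:start}, \eqref{e:step} and~\eqref{e:end},
\[
\EE\|A(x)\|_1\le\frac d{2\gamma}+\frac\gamma n+\frac{\ln d}\beta+\frac{2L\beta}\kappa+\frac2{\sqrt k}.
\]
Choose $\gamma=\sqrt{dn/2}$ and $\beta=\sqrt{\kappa\ln d/(2L)}$. Since $n\ge N/2$ and $\kappa\ge k/7$, the right side is at most $2\sqrt{d/N}+C\ln d/\sqrt k$. Together with~\eqref{e:star} and~\eqref{e:discrete}, this proves~\eqref{e:main}.
\end{proof}

\begin{proof}[Proof of~\eqref{e:main2}]
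We may assume that $N\ge2d^\eta$, since otherwise the bound is trivial. Take a $1/2$-net of the Hermitian operator norm ball, of size at most $5^{d^2}$. By duality its convex hull contains half of the ball. So $\Rad(\cQ_d)\le2\Rad_f$, where users range over all states, items range over the net, and $f$ is the trace pairing.

Apply Theorem~\ref{t:general} with users and items exchanged, and with $\kappa=\lfloor N/(2d^\eta)\rfloor$. Then
\[
L\le\Bigl\lceil\frac{\ln(d^2\ln5)}{\eta\ln d}\Bigr\rceil\le\frac4\eta.
\]
By (F2), $\ri(\kappa)\le\sqrt{d/\kappa}\le2\sqrt{d^{1+\eta}/N}$ and $\ru(\lfloor k/2\rfloor)\le C\sqrt{\ln d/k}$. This proves~\eqref{e:main2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:noise}]
Every model has test error $1/2$, so the first inequality follows from~\eqref{e:main}.

For the second, assign each user independently to one of $d$ classes, uniformly at random. For each class and item, predict the first rating observed for that pair, and predict $0$ if there is none. This is an NNM of dimension $d$. A given rating shares its class and item with an earlier rating with probability at most $(m/I)(1/d+1/U)=N/d+o(1)$. In that case it is predicted wrongly with probability $1/2$, and otherwise it is predicted correctly.

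So dimension $2N$ achieves limiting training error at most $1/4$. If $k\ge C\ln^2N$, the first inequality excludes every dimension $d\le cN$ once $N$ exceeds a universal constant. For smaller $N$ the lower bound is trivial.
\end{proof}

\begin{thebibliography}{99}
\bibitem{stark} C.~J. Stark. Recommender systems inspired by the structure of quantum theory. arXiv:1601.06035, 2016.
\bibitem{aaronson} S.~Aaronson. The learnability of quantum states. \emph{Proc. R. Soc. A}, 2007.
\bibitem{chy} H.-C. Cheng, M.-H. Hsieh and P.-C. Yeh. The learnability of unknown quantum measurements. arXiv:1501.00559, 2015.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571, 2015.
\bibitem{watrous} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
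\bibitem{saj} N.~Srebro, N.~Alon and T.~Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. \emph{NIPS}, 2004.
\bibitem{ss} N.~Srebro and A.~Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\bibitem{glmz} C.~Gao, Y.~Lu, Z.~Ma and H.~H. Zhou. Optimal estimation and completion of matrices with biclustering structures. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{kltz} O.~Klopp, Y.~Lu, A.~B. Tsybakov and H.~H. Zhou. Structured matrix estimation and completion. arXiv:1707.02090, 2017.
\bibitem{sh} C.~J. Stark and A.~W. Harrow. Compressibility of positive semidefinite factorizations and quantum models. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{gkkrw} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz and R.~de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. \emph{STOC}, 2007.
\bibitem{bs} \'A.~Backhausz and B.~Szegedy. On the almost eigenvectors of random regular graphs. arXiv:1607.04785, 2016.
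\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2002.
\bibitem{tap} D.~J. Thouless, P.~W. Anderson and R.~G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Phil. Mag.}, 1977.
\bibitem{zhang} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.}, 2002.
\bibitem{bm} D.~Bartl and S.~Mendelson. Uniform mean estimation via generic chaining. Preprint, 2025.
\bibitem{ct} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.
\end{thebibliography}

\end{document}
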